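# Reward-Free RL Needs Exponentially More Memory Than Reward-Aware RL in Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward-free reinforcement learning (RL) agent explores first and learns its reward later. In $d$-dimensional linear MDPs, this delay is known to leave the dimension dependence of the sample complexity unchanged. We ask how many bits the agent must retain while it waits. With a known reward, $O(dH\log(dH/\epsilon))$ bits describe an $\epsilon$-optimal policy. We show that a reward-free agent with $A\ge2$ actions needs
$$\widetilde\Theta(Ad^3H^3/\epsilon^2)$$
bits when $H\le d$ and both are at least logarithmically large. The lower bound holds even if the agent is given the exact dynamics. For longer horizons we prove an upper bound of $\widetilde O(Ad^2H^4/\epsilon^2)$ and show that the fourth power of $H$ is necessary. We also give a trade-off between stored bits and fine-tuning episodes: on some linear MDPs, no summary is substantially more useful than the raw episodes that would fit in the same space. The argument also proves the case $p=1$ of a conjecture of Li, Wang and Woodruff on $\ell_p$ subspace sketches.

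## 1 Introduction

Reward-free exploration lets an agent learn about an environment once and reuse that knowledge for many tasks. The knowledge has to be both collected and stored. The cost of collecting it is well studied. In particular, Wagenmaker et al. (2022) proved that, up to horizon and logarithmic factors, $d^2/\epsilon^2$ episodes are necessary and sufficient in a linear MDP whether or not the reward is known in advance.

Their algorithm returns a planner, RFLin-Plan, whose parameters are the exploration data themselves. Every new reward triggers a new regression over the stored transitions. A tabular agent has no need for this, since it can keep a rounded transition matrix. Neither does a reward-aware agent in a linear MDP, which can keep $H$ weight vectors. Both summaries grow only as $\log(1/\epsilon)$. This raises a question:

> *Can a reward-free agent in a linear MDP throw its data away?*

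We show that in the worst case it cannot, and we determine how much it must keep. The table gives the number of bits retained, with the new entry stated for $H\le d$.

| | Reward-aware | Reward-free |
|---|---|---|
| Tabular, $S$ states | $O(SH\log A)$ | $O(S^2AH\log(SH/\epsilon))$ |
| Linear MDP | $O(dH\log(dH/\epsilon))$ | $\widetilde\Theta(Ad^3H^3/\epsilon^2)$ |

With two actions and $d,H$ of order $\log(1/\epsilon)$, the second row is an exponential separation. The reward-free entry is also linear in $A$, although the sample complexity bound does not depend on $A$.

The lower bound assumes nothing about the form of the summary. It applies to learned world models, successor features and any other finitely described representation that is required to solve every linear task. The matching upper bound stores a weighted sample of states.

## 2 Related Work

**Reward-Free Reinforcement Learning.** Jin et al. (2020a) formulated the problem, and Wang et al. (2020) studied it in linear MDPs. Wagenmaker et al. (2022) obtained the optimal dependence on $d$, and Hu et al. (2023) improved the dependence on $H$. Ridel and Cohen (2026) give a tight tabular lower bound. These works count episodes. We know of no earlier lower bound on the size of a reward-free planner for linear MDPs.

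**Memory in Learning.** For a single reward, Zanette and Wainwright (2022) achieve regret $\widetilde O(H^2d^{3/2}\sqrt K)$ over $K$ episodes, with values normalized to $[0,1]$, while storing $\widetilde O(d^3H^2)$ numbers. Thus even the working storage of a reward-aware learner need only be polylogarithmic in $1/\epsilon$. Brown et al. (2021) exhibit supervised problems that force memorization of training data. Yamin et al. (2026) give conditions under which a generalist agent's memory must determine local dynamics.

**Sketching and Sampling.** Li, Wang and Woodruff (2021) prove that approximating $w\mapsto\|Xw\|_1$ takes $\widetilde\Omega(d/\epsilon^2)$ bits. They conjecture $\widetilde\Omega(d^2/\epsilon^2)$ when all queries must be answered simultaneously. Li (2026) proves a near-optimal bound for the related embedding dimension. From the former paper we take the idea of reading Fourier information from a nonsmooth function of inner products on a hypercube of logarithmic dimension.

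Our upper bound uses the self-normalized random Bellman operator of Rust (1997) and a change of density as in $\ell_1$ embeddings (Talagrand, 1990; Cohen and Peng, 2015). Its analysis uses the total variance method of Azar et al. (2013) and the fact that one measure dominates all state distributions, a property called coverability by Xie et al. (2023).

## 3 Preliminaries

**Notation.** Throughout, $0<\epsilon\le1$ and $L=\log(2AdH/\epsilon)$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $L$ and of $\log\log(1/\delta)$. The letter $C$ denotes a sufficiently large absolute constant. We write $t_+=\max\{t,0\}$, $\operatorname{clip}$ for projection onto $[0,H]$, and $\operatorname{ham}$ for Hamming distance.

### 3.1 Linear Markov Decision Processes

We use the model of Jin et al. (2020b) with the normalization of Wagenmaker et al. (2022). There is a measurable state space $\mathcal S$, a set of $A\ge2$ actions, a horizon $H$ and a fixed initial state $s_1$.

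**Definition 3.1 (Linear MDPs).** A known feature map satisfies $\phi(s,a)\in\mathbb R^d$ and $\|\phi(s,a)\|_2\le1$. An *environment* consists of kernels
$$P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,\qquad \big\||\mu_h|(\mathcal S)\big\|_2\le\sqrt d .$$
A *reward* is a sequence $\theta=(\theta_h)_{h\le H}$ with $\|\theta_h\|_2\le\sqrt d$ and $r_h(s,a)=\langle\phi(s,a),\theta_h\rangle\in[0,1]$ for all $s,a$.

Policies are Markov and may be randomized. We write $V^\pi(\theta)$ for the expected total reward of $\pi$, and $V^\star(\theta)$ for its supremum over $\pi$. We write $P_hf(s,a)$ and $\operatorname{Var}_hf(s,a)$ for the mean and variance of $f$ under $P_h(\cdot\mid s,a)$.

### 3.2 Memory Complexity

A *planner* maps rewards to policies. It is *$\epsilon$-valid* for an environment if it returns an $\epsilon$-optimal policy for every reward.

**Definition 3.2 (Reward-Free Memory).** A $B$-bit scheme consists of a list of $2^B$ planners and an encoder that selects one of them given the environment. The list may depend on $\phi$ and on public randomness. Let $B^\star=B^\star(d,H,A,\epsilon)$ be the least $B$ such that every feature map admits a $B$-bit scheme that, on every environment, selects an $\epsilon$-valid planner with probability at least $1/2$.

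Any reward-free algorithm that ends exploration with $B$ bits of memory yields such a scheme. If the reward is known to the encoder, $O(dH\log(dH/\epsilon))$ bits suffice: the optimal $Q$-functions are linear with weights of norm at most $2H\sqrt d$, and these weights can be rounded.

## 4 Main Results

### 4.1 Upper Bounds on Reward-Free Memory

For $p=(\theta,u,w)\in(\mathbb R^d)^3$, define
$$q_p(\phi)=\operatorname{clip}\left(\langle\phi,\theta\rangle+\frac{\langle\phi,u\rangle}{\max\{\langle\phi,w\rangle,1/2\}}\right).$$
Rounding below is to a fixed grid, with Euclidean error at most $\xi=\epsilon/(2dH)^C$.

**Algorithm 1 (Compress).** Set $n=\lceil CL^3dH^2(d+H)/\epsilon^2\rceil$. Independently for each $h$:

1. Let $\nu_h$ be the probability measure proportional to $\sum_{l=1}^d|\mu_{h,l}|$.
2. Draw $s_{h,1},\dots,s_{h,n}$ independently from $\nu_h$, and set $\psi_{h,i}=\frac{d\mu_h}{d\nu_h}(s_{h,i})$.
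3. Store rounded copies $\tilde\psi_{h,i}$ of $\psi_{h,i}$ and $\tilde\phi_{h,i,a}$ of $\phi(s_{h,i},a)$, for all $i$ and $a$.

**Algorithm 2 (Plan).** Given $\theta$, for $h=H,\dots,1$:

1. Set $v_i=\max_aq_{p_{h+1}}(\tilde\phi_{h,i,a})$, or $v_i=0$ if $h=H$.
2. Let $p_h$ be the rounding of $\big(\theta_h,\ \frac1n\sum_iv_i\tilde\psi_{h,i},\ \frac1n\sum_i\tilde\psi_{h,i}\big)$.
3. Let $\pi_h(s)$ be the first action maximizing $q_{p_h}(\phi(s,a))$.

**Theorem 1.** *Compress stores*
$$O\big(L^4Ad^2H^3(d+H)/\epsilon^2\big)$$
*bits, and with probability at least $1/2$ the resulting planner is $\epsilon$-valid. If the environment is unknown, a valid summary of this size can be found with probability $1-\delta$ from*
$$\widetilde O\left(\frac{dH^5(d+\log(1/\delta))}{\epsilon^2}+\frac{d^{9/2}H^6\log^4(1/\delta)}{\epsilon}\right)$$
*reward-free episodes, for any $\delta\le1/2$.*

The episode bound is that of Wagenmaker et al. (2022). Their planner holds $\widetilde O(Ad^3H^5/\epsilon^2)$ feature coordinates to leading order, so Theorem 1 saves a factor of $H^2$ when $H\le d$.

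**Remark 4.1 (Computation).** Plan uses a number of arithmetic operations linear in the size of the summary. Our procedure for finding the summary from episodes uses exhaustive search, and it discards the data only at the end.

### 4.2 Lower Bounds on Reward-Free Memory

The lower bounds hold in the regime
$$d\ge CL,\qquad H\ge C\log d,\qquad \epsilon\le H/L^C.\tag{4.1}$$

**Theorem 2.** *Assume (4.1). There are a feature map on a finite state space and $2^N$ environments such that no planner is $\epsilon$-valid for more than $2^{3N/4}$ of them. One can take*

*(a) $N=\Omega\big(Ad^3H^3/(\epsilon^2L^6)\big)$ for any $A\ge2$;*

*(b) $N=\widetilde\Omega(AdH^4/\epsilon^2)$ for any $A\ge3$.*

A $B$-bit scheme therefore succeeds on a uniformly random member of the family with probability at most $2^{B-N/4}$. Together with Theorem 1, this answers our question.

**Corollary 1.** *If (4.1) holds and $H\le d$, then $B^\star=\widetilde\Theta(Ad^3H^3/\epsilon^2)$.*

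**Remark 4.2 ($H$ Dependence).** For $H>d$ and $A\ge3$, our bounds differ by a factor of $\widetilde O(\min\{d,H/d\})$. They match again when $d$ is polylogarithmic, where the answer is $\widetilde\Theta(AH^4/\epsilon^2)$. We do not settle the intermediate range.

One might hope that a small summary at least shortens later learning. A *$(B,K)$-learner* writes $B$ bits with full knowledge of the environment. It then receives a reward, plays at most $K$ episodes, and outputs a policy. For each fixed environment and reward, the policy must be $\epsilon$-optimal with probability at least $2/3$.

**Theorem 3.** *Assume (4.1). There is a family of environments with a common feature map on which every $(B,K)$-learner satisfies*
$$B+AdH\cdot K=\widetilde\Omega(Ad^2H^3/\epsilon^2).$$
*On this family, every point of the trade-off is attained up to logarithmic factors by storing raw episodes, at $AdH$ bits each.*

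The need to retain data also limits privacy. Following Vietri et al. (2020), associate each episode with a user, represented by a table of next states for all $(h,s,a)$. An algorithm is $\alpha$-differentially private if replacing one user changes the probability of any set of outputs by a factor of at most $e^\alpha$.

**Corollary 2.** *Assume (4.1). An $\alpha$-differentially private algorithm that uses $K$ users and outputs an $\epsilon$-valid planner with probability at least $1/2$ needs $K=\widetilde\Omega(Ad^3H^3/(\alpha\epsilon^2))$ in the worst case.*

## 5 Storing Bits in Linear MDPs

The hard environments repeatedly let the agent choose between a sure payment and a random *offer*. At an offer, the agent can decline or accept, so the offer's value is the positive part of a linear function of its features. Varying the sure payment forces a valid planner to know the mean of this value.

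Give each offer an address $y\in\{0,1\}^k$ and a hidden bit $x_y$. The parity $(-1)^{\langle y,z\rangle}$ is a short linear combination of the functions $(\langle y,z\rangle-j)_+$. Mean offer values therefore reveal the Fourier coefficients of $x$. These typically have size $2^{-k/2}$, so accuracy $\epsilon/H$ exposes about $H^2/\epsilon^2$ bits using only logarithmically many dimensions.

This count can be multiplied in four ways at once:

- Each offer carries order $Ad$ bits, and the reward selects which one matters.
- Offers fall into order $d$ groups, and the reward activates any subset. Errors in different groups then cannot cancel.
- There are order $d$ locations, each with its own offers.
- There are order $H$ stages, whose errors add.

The product is $Ad^3H^3/\epsilon^2$, while the dimensions used by these devices only add.

### 5.1 Subspace Sketches

The first two devices need no MDP. They prove the conjecture of Li, Wang and Woodruff (2021, Section 1.1) for $p=1$.

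**Theorem 4.** *Let $\epsilon\le1/C$ and $d\ge C\log(1/\epsilon)$. Suppose a data structure, built from any $0/1$ matrix $X$ with $d$ columns and at most $d/\epsilon^2$ rows, returns $(1\pm\epsilon)\|Xw\|_1$ simultaneously for all $w\in\mathbb R^d$ with probability at least $1/2$. Then it uses $\Omega\big(d^2/(\epsilon^2\log^4(1/\epsilon))\big)$ bits.*

This is tight up to logarithms, since $O(d\log d/\epsilon^2)$ reweighted rows suffice (Talagrand, 1990; Cohen and Peng, 2015).

## 6 Conclusion

Reward-free and reward-aware RL have the same dimension dependence in sample complexity in linear MDPs, but their memory requirements differ exponentially. Two questions remain open here. The first is the power of $d$ in the $H^4$ term, which lies between one and two. The second is whether a summary of optimal size can be maintained efficiently during exploration.

## A Technical Results

**Lemma A.1.** *Let $U$ be an orthogonal $N\times N$ matrix and let $x_0\in\{0,1\}^N$. At most $2^{3N/4}$ vectors $x\in\{0,1\}^N$ satisfy $\|U(x-x_0)\|_1\le N/50$.*

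*Proof.* Let $X$ be uniform on the set $\mathcal T$ of these vectors, and let $W$ be independent and uniform on $[-1/2,1/2]^N$. Then $Y=U(X-x_0+W)$ is uniform on a set of volume $|\mathcal T|$, so its differential entropy is $\log|\mathcal T|$.

Each coordinate of $UW$ has mean zero and variance $1/12$. Hence $\mathbb E\|Y\|_1\le N(1/50+12^{-1/2})$. The entropy of $Y_i$ is at most $\log(2e\,\mathbb E|Y_i|)$, the value attained by a Laplace variable. Subadditivity and concavity give
$$|\mathcal T|^{1/N}\le2e\,(1/50+12^{-1/2})<1.68<2^{3/4}.\qquad\blacksquare$$

For $k\ge1$, $n=2^k$ and $\Delta\in\mathbb R^{\{0,1\}^k}$, define
$$R_{z,j}(\Delta)=\frac1n\sum_y\Delta_y(\langle y,z\rangle-j)_+,\qquad (U\Delta)_z=\frac1{\sqrt n}\sum_y(-1)^{\langle y,z\rangle}\Delta_y.$$
Here and below, $z\in\{0,1\}^k$ and $j\in\{-1,\dots,k-1\}$. On arrays with further indices, $U$ acts on the index $y$ alone. It is orthogonal.

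**Lemma A.2.** *There are constants $\alpha_j$ with $\sum_j|\alpha_j|=4k$ such that $(U\Delta)_z=\sqrt n\sum_j\alpha_jR_{z,j}(\Delta)$.*

*Proof.* Take $\alpha_{-1}=1$, $\alpha_0=-3$, and $\alpha_j=4(-1)^{j+1}$ for $j\ge1$. The function $t\mapsto\sum_j\alpha_j(t-j)_+$ equals $1$ at zero and has successive slopes $-2,2,-2,\dots$ on $[0,k]$. It therefore equals $(-1)^t$ at $t=0,\dots,k$. $\blacksquare$

## B Compressing a Linear MDP

By Cauchy–Schwarz, $\sum_l|\mu_{h,l}|(\mathcal S)\le d$. Thus $\psi_h=d\mu_h/d\nu_h$ satisfies $\|\psi_h\|_1\le d$ almost everywhere. The density of $P_h(\cdot\mid s,a)$ with respect to $\nu_h$ is
$$\langle\phi(s,a),\psi_h(\cdot)\rangle\in[0,d].\tag{B.1}$$
Passing to a countable dense set of feature vectors shows that, outside one null set, (B.1) holds for all $(s,a)$.

Let $w_h=\frac1n\sum_i\psi_{h,i}$, and define the linear operator
$$Z_hf(s,a)=\frac1n\sum_{i=1}^n\langle\phi(s,a),\psi_{h,i}\rangle\big(f(s_{h,i})-P_hf(s,a)\big).$$
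If $|f|\le b$, then by (B.1) the $n$ independent terms of this average have

$$\text{mean }0,\qquad\text{magnitude}\le2db,\qquad\text{variance}\le d\operatorname{Var}_hf(s,a).\tag{B.2}$$

Restrict each of the three components of $p$ to norm at most $4dH$. For $\|\phi\|_2\le2$, the function $q_p(\phi)$ is then $\mathrm{poly}(d,H)$-Lipschitz in $(p,\phi)$. Let $\mathcal G$ be the class of functions $s\mapsto\max_aq_p(\phi(s,a))$. At any resolution $\epsilon/\mathrm{poly}(d,H)$, its sup-norm covering number is $e^{O(dL)}$.

Let $\mathcal V$ be the class of sequences $V_1,\dots,V_H\in\mathcal G$, with $V_{H+1}=0$, such that
$$-1\le V_h(s)-\max_aP_hV_{h+1}(s,a)\le2\quad\text{for all }h,s.\tag{B.3}$$
This class contains the zero sequence and does not depend on the sample.

**Lemma B.1.** *With probability at least $3/4$, we have $\langle\phi(s,a),w_h\rangle\ge1/2$ and $|Z_hV(s,a)|\le1/2$ for all $h,s,a$ and all $V\in\mathcal G$.*

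**Lemma B.2.** *With probability at least $3/4$, we have $\sum_h\mathbb E_\pi|Z_hV_{h+1}(s_h,a_h)|\le\epsilon/16$ for all $V\in\mathcal V$ and all policies $\pi$.*

**Proof of Theorem 1.** Work on the events of both lemmas, and fix any reward.

**Suboptimality.** Let $\widehat P_h(\cdot\mid s,a)$ put mass proportional to $\langle\phi(s,a),\psi_{h,i}\rangle$ on $s_{h,i}$. Let $\widehat Q,\widehat V$ be the optimal value functions for these kernels. By Lemma B.1,
$$\widehat Q_h(s,a)=q_p(\phi(s,a))\quad\text{for}\quad p=\Big(\theta_h,\ \tfrac1n\sum_i\widehat V_{h+1}(s_{h,i})\psi_{h,i},\ w_h\Big),$$
so $\widehat V_h\in\mathcal G$. The residual
$$e_h=(\widehat P_h-P_h)\widehat V_{h+1}=Z_h\widehat V_{h+1}/\langle\phi,w_h\rangle$$
has magnitude at most one. Hence $\widehat V\in\mathcal V$, and Lemma B.2 gives $\sup_\pi\sum_h\mathbb E_\pi|e_h|\le\epsilon/8$.

For every policy, telescoping gives
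$$\widehat V_1(s_1)-V^\pi(\theta)=\sum_h\mathbb E_\pi\big[\widehat V_h(s_h)-\widehat Q_h(s_h,a_h)+e_h(s_h,a_h)\big].$$
It follows that $V^\star(\theta)\le\widehat V_1(s_1)+\epsilon/8$. It also follows that any policy maximizing each $\widehat Q_h(s,\cdot)$ to within $\epsilon/(2H)$ is $3\epsilon/4$-optimal.

**Rounding.** Let $D_h=\sup_{s,a}|q_{p_h}(\phi(s,a))-\widehat Q_h(s,a)|$ and $D_{H+1}=0$. Undoing the rounding of $p_h$ and of the $\psi_{h,i}$ changes $q_{p_h}$ by at most $\mathrm{poly}(d,H)\xi$. The result is $\operatorname{clip}(r_h+\widehat P_hv)$, with $v$ as in Plan.

We have $|v_i-\widehat V_{h+1}(s_{h,i})|\le D_{h+1}+\mathrm{poly}(d,H)\xi$, and $\widehat P_h$ is an average. Therefore $D_h\le D_{h+1}+\mathrm{poly}(d,H)\xi$. The choice of $\xi$ gives $D_h\le\epsilon/(4H)$, so Plan is $\epsilon$-valid. The summary contains $Hn(A+1)d$ numbers of $O(L)$ bits each.

**Unknown environments.** Use the scheme above at accuracy $\epsilon/4$. Consider all candidate summaries with $\|\tilde\psi_{h,i}\|_2\le2d$ and $\|\tilde\phi_{h,i,a}\|_2\le2$. At least one is $\epsilon/4$-valid. Since $p_h$ is rounded, all their policies lie in a fixed class $\Pi$ with $e^{O(dL)}$ decision rules per step.

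We use Theorem 3 and Corollary 2 of Wagenmaker et al. (2022), with $m=\lceil\log_2(2/\gamma)\rceil$ epochs and tolerances $\gamma_i=2^i\gamma/(4m)$. They give the following for any $\gamma\in(0,1)$. With
$$\widetilde O\big(d/\gamma^2+d^4H^3\log^{7/2}(1/\delta)/\gamma\big)$$
episodes per step, CoverTraj collects step-$h$ transitions $(\phi_\tau,s'_\tau)$ such that, with probability $1-\delta/2$, for every $h$,
$$\sup_\pi\mathbb E_\pi\|\phi(s_h,a_h)\|_{\Lambda_h^{-1}}\le\gamma,\qquad\Lambda_h=I+\sum_\tau\phi_\tau\phi_\tau^\top .$$

For $\pi\in\Pi$ and a reward $\theta$, set $\bar V_{H+1}=0$ and
$$\bar V_h(s)=\operatorname{clip}\Big\langle\phi(s,\pi_h(s)),\ \theta_h+\Lambda_h^{-1}\sum_\tau\phi_\tau\bar V_{h+1}(s'_\tau)\Big\rangle .$$
Each $\bar V_h$ is specified by one decision rule and one polynomially bounded vector. These functions thus lie in a fixed class of log covering number $\widetilde O(d)$.

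Apply the uniform self-normalized bound of Jin et al. (2020b, Lemma D.4) to this class. The ridge bias is controlled by $\|\int\bar V_{h+1}\,d\mu_h\|_2\le H\sqrt d$. With probability $1-\delta/2$, every regression then predicts $P_h\bar V_{h+1}$ to within $\beta\|\phi\|_{\Lambda_h^{-1}}$, where $\beta=\widetilde O(H\sqrt{d+\log(1/\delta)})$. Unrolling along $\pi$ shows that $J(\pi,\theta)=\bar V_1(s_1)$ satisfies
$$|J(\pi,\theta)-V^\pi(\theta)|\le H\beta\gamma\quad\text{for all }\pi\in\Pi\text{ and all }\theta.$$
Take $\gamma=\epsilon/(8H\beta)$, which gives the stated number of episodes.

Select any summary whose planner $\pi(\cdot)$ satisfies $J(\pi(\theta),\theta)\ge\max_{\pi'\in\Pi}J(\pi',\theta)-\epsilon/2$ for all $\theta$. An $\epsilon/4$-valid summary passes this test. Any summary that passes has suboptimality at most $\epsilon/4+\epsilon/2+2\epsilon/8=\epsilon$. $\blacksquare$

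### B.1 Concentration of the Sampled Kernels

**Proof of Lemma B.1.** Fix $h,s,a,V$. The quantity $\langle\phi,w_h\rangle$ is an average of independent variables in $[0,d]$ with mean one. By this fact, (B.2) and Bernstein's inequality, both $|\langle\phi,w_h\rangle-1|$ and $|Z_hV|$ are at most $1/4$, except with probability $4\exp(-\Omega(n/(dH^2)))$.

Both quantities are $\mathrm{poly}(d,H)$-Lipschitz in $\phi(s,a)$ and $V$. A union bound over $h$ and over nets of size $e^{O(dL)}$ finishes the proof, since $n\ge Cd^2H^2L$. $\blacksquare$

The next lemma handles all policies at a cost of only $\log(2dA)$ per step.

**Lemma B.3.** *Fix functions $f_2,\dots,f_{H+1}$ bounded in magnitude by $b$, and fix $0<\lambda\le n/(2db)$. With probability at least $1-e^{-t}$, every policy satisfies*
$$\sum_h\mathbb E_\pi|Z_hf_{h+1}|\le\frac{\lambda d}n\sum_h\mathbb E_\pi\operatorname{Var}_hf_{h+1}+\frac{H\log(2dA)+t}\lambda .$$

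*Proof.* Let $Y_h=\lambda|Z_hf_{h+1}|-\lambda^2d\operatorname{Var}_hf_{h+1}/n$. By (B.2) and the inequality $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb Ee^{Y_h(s,a)}\le2$ for each $(s,a)$.

Set $\nu_0=\delta_{s_1}$ and $W_h=\int\sum_ae^{Y_h(s,a)}\,d\nu_{h-1}(s)$. The $W_h$ are independent and have means at most $2A$. By Markov's inequality, $\prod_hW_h\le(2A)^He^t$ with probability at least $1-e^{-t}$.

By (B.1), the law of $s_h$ under any policy has density at most $d$ with respect to $\nu_{h-1}$. Jensen's inequality gives $\mathbb E_\pi Y_h\le\log(dW_h)$. Sum over $h$. $\blacksquare$

**Proof of Lemma B.2.** We chain over time scales, using the fact that a value function at one step nearly determines those shortly before it.

**Two consequences of (B.3).** For $V,V'\in\mathcal V$,
$$\|V_h-V_h'\|_\infty\le\|V_{h+1}-V_{h+1}'\|_\infty+3.\tag{B.4}$$
Also, each difference $V_h(s_h)-P_hV_{h+1}(s_h,a_h)$ is at least $-1$, and their expectations sum to $V_1(s_1)\le H$. Hence
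$$\sum_h\mathbb E_\pi|V_h-P_hV_{h+1}|\le3H.\tag{B.5}$$

**The chain.** Partition $\mathcal G$ into $e^{O(dL)}$ cells of diameter at most $\eta=\epsilon/(64dH)$. Let $J=\lfloor\log_2H\rfloor+1$. For $0\le j\le J$, call two sequences in $\mathcal V$ equivalent at level $j$ if they occupy the same cells at all steps $h\le H$ divisible by $2^j$.

Fix a representative of each class, and let $V^{(j)}$ be the representative of the class of $V$. Level $J$ has a single class, which we represent by zero. By (B.4), $\|V_h-V_h^{(j)}\|_\infty\le3\cdot2^j$ for every $h$. At level zero the distance is at most $\eta$, so $V-V^{(0)}$ contributes at most $2d\eta H=\epsilon/32$ to the sum in the lemma.

**One link.** Fix $j<J$, and put $\tau=2^j\le H$ and $f=V^{(j)}-V^{(j+1)}$. Then $|f|\le9\tau$, and there are $\exp(O(dLH/\tau))$ possible sequences $f$. Using $f_{H+1}=0$ and (B.5),
$$\sum_h\mathbb E_\pi\operatorname{Var}_hf_{h+1}\le\sum_h\mathbb E_\pi\big[f_h^2-(P_hf_{h+1})^2\big]\le18\tau\cdot6H .$$

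Apply Lemma B.3 to all these sequences with total failure probability $1/(4J)$. We may choose $t$ so that $\Xi=H\log(2dA)+t$ is of order $LH(1+d/\tau)$. Take $\lambda=\sqrt{n\Xi/(d\tau H)}$. The requirement $\lambda\le n/(18d\tau)$ reads $n\ge324\,d\tau\Xi/H$, and it holds because the right side is $O(Ld(H+d))$. The link therefore contributes at most
$$109\sqrt{d\tau H\Xi/n}=O\Big(H\sqrt{Ld(d+H)/n}\Big).$$
There are $J=O(L)$ links. By the choice of $n$, their total is at most $\epsilon/32$. $\blacksquare$

## C Lower Bounds on Memory

The three MDP constructions share a skeleton. Let $m$ be the power of two in $(d/32,d/16]$, and set
$$T=\lfloor H/5\rfloor,\qquad\kappa=\lceil\log_2A\rceil,\qquad n=2^k,\qquad\bar\ell=(k+1)(\kappa+3).$$
In each construction, $k$ will be the largest integer satisfying a stated inequality. Condition (4.1) ensures that $k=1$ is admissible, and the inequality ensures $n\le(H/\epsilon)^2$. In particular $k=O(L)$. Actions are the integers $0,\dots,A-1$, identified with their $\kappa$-bit expansions.

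**The skeleton.** The agent first descends a binary tree, moving left on action $0$ and right otherwise. The $m$ leaves are called *hubs*. It waits at its hub $c$ for $T$ steps and then plays $T$ stages of two steps each.

In the first step of a stage, action $0$ *skips* to an idle state belonging to $c$, from which every action returns to $c$. Any other action *draws* an offer state. At all other steps, hubs are absorbing. By (4.1), at least $T$ steps remain after the last stage.

After identical actions are merged, the tree nodes, hubs and idle states have fewer than $5m$ state-action pairs. Each pair receives its own standard basis vector as its feature, and the corresponding coordinate of $\mu_h$ is its transition law. Unused coordinates and unspecified rewards are zero.

### C.1 Proof of Theorem 2(a)

**Environments.** An offer is a tuple $s=(c,g,y,\omega)$ with $g\in[m]$, $y\in\{0,1\}^k$ and $\omega\in\{0,1\}^{(A-1)\times m}$. Put $D=k+m+\kappa$. In three new blocks of coordinates, set
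$$\phi(s,0)=\tfrac12(e_c,0,0),\qquad\phi(s,a)=\tfrac12\Big(e_c,\ e_g,\ \frac{(y,\omega_a,a)}{\sqrt D}\Big)\quad(a\ge1).$$
These vectors have norm at most one, and the total dimension is at most $8m+k+\kappa\le d$.

Every action at an offer returns to its hub. This is realized by assigning the measure $2\delta_c$ to coordinate $c$ of the first block and zero to the other two blocks. Thus $\||\mu_h|(\mathcal S)\|_2^2\le9m\le d$.

Environments are indexed by binary arrays $x[t,c,g,y,b,i]$, with $t\in[T]$, $b\in[A-1]$ and $i\in[m]$. Such an array has
$$N=Tm^3n(A-1)$$
entries. A draw at hub $c$ in stage $t$ chooses $(g,y)$ uniformly and sets $\omega=x[t,c,g,y,\cdot,\cdot]$. The feature map does not depend on $x$.

**Rewards.** A *query* is a tuple $q=(G,z,j,b,i)$ with $G\subseteq[m]$. Define $\ell_q(s,0)=0$ and, for $a\ge1$,
$$\ell_q(s,a)=\langle y,z\rangle-j-(k+1)\big(\mathbb 1\{g\notin G\}+\operatorname{ham}(a,b)+1-\omega_{a,i}\big).$$
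Then $|\ell_q|\le\bar\ell$. Since $\langle y,z\rangle-j\le k+1$,
$$\max_a\ell_q(s,a)=\mathbb 1\{g\in G\}\,\omega_{b,i}\,(\langle y,z\rangle-j)_+ .$$

In the second step of a stage, pay $1/4+\ell_q/(4\bar\ell)\in[0,1/2]$ at offers, and pay some $\rho\in[0,1/2]$ at idle states.

This payment satisfies Definition 3.1. For $a\ge1$, the score is affine in the bits $(y,\omega_a,a)$. Its intercept depends only on $g$ and has magnitude at most $\bar\ell$, and its coefficient vector has $\ell_1$ norm at most $\bar\ell$. The entries of $\theta_h$ on the idle coordinates and on the first two blocks therefore have magnitude at most $1/2$. The third block has squared norm at most $D/4$. Hence $\|\theta_h\|_2^2\le(3m+D)/4\le d$.

The best expected payment from a draw is
$$F^x_{t,c}(q)=\frac14+\frac1{4\bar\ell m}\sum_{g\in G}R_{z,j}\big(x[t,c,g,\cdot,b,i]\big).\tag{C.1}$$

**Environments that share a planner.** Suppose one planner is $\epsilon$-valid for both $x$ and $x'$. Let $\delta_{t,c}=\max_q|F^x_{t,c}(q)-F^{x'}_{t,c}(q)|$. We claim that
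$$\sum_t\delta_{t,c}\le4\epsilon\quad\text{for every }c.\tag{C.2}$$

Fix $c$, and pay $1$ for each waiting step at hub $c$. In stage $t$, use a query attaining $\delta_{t,c}$, and let $\rho_t$ be the average of the two corresponding values (C.1).

A Markov policy has the same hub distribution and the same drawing probabilities in both environments. Conditional on reaching $c$, its two values sum to at most $2T+2\sum_t\rho_t$. Conditional on reaching another hub, they sum to at most $T$. The two optimal values sum to at least
$$2T+2\sum_t\rho_t+\frac12\sum_t\delta_{t,c}.$$
The planner's policy is $\epsilon$-optimal in both environments, which proves (C.2).

**Counting.** Put $\Delta=x-x'$. By (C.1) and Lemma A.2, for every $G$,
$$\Big|\sum_{g\in G}(U\Delta)[t,c,g,z,b,i]\Big|\le16k\bar\ell m\sqrt n\,\delta_{t,c}.$$
Apply this to the set of $g$ with a positive summand and to its complement. Averaging over the remaining indices and using (C.2) gives
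$$\|U\Delta\|_1/N\le128\,k\bar\ell\sqrt n\,\epsilon/T .$$
Choose the largest $k$ for which the right side is at most $1/50$. Then $n=\Omega(H^2/(\epsilon^2L^6))$, and Lemma A.1 completes the proof. $\blacksquare$

### C.2 Proof of Theorem 2(b)

Here accepting an offer ends the game and determines a payoff on the scale of $H$. For any one reward, only about a $1/H$ fraction of the offers will be worth accepting.

**Environments.** Let $\Gamma$ be the power of two in $[(k+3)T,2(k+3)T)$. An offer is a tuple $(c,g,y,\omega)$, where $g$ is a string of $\log_2\Gamma$ bits and $\omega=(\omega_2,\dots,\omega_{A-1})$ is binary. Environments are indexed by binary arrays $x[t,c,g,y,b]$ with $2\le b<A$, so
$$N=Tm\Gamma n(A-2).$$
A draw chooses $(g,y)$ uniformly and sets $\omega=x[t,c,g,y,\cdot]$.

At an offer, action $0$ returns to hub $c$ and uses one new coordinate for each $c$. Every other action *exits*. Associate with the exits the binary vectors
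$$v(s,1)=(g,0,0,0,0),\qquad v(s,a)=(g,1,y,\omega_a,a)\quad(a\ge2),$$
of common length $D=O(L)$. An exit chooses $i\in[D]$ uniformly and moves to the absorbing state $(i,v_i)$.

Give the absorbing state $(i,\beta)$ the feature $e_{(i,\beta)}$, and give an exit the feature $D^{-1}\sum_ie_{(i,v_i)}$. The dimension is at most $6m+2D\le d$. All features lie in the simplex, and every nonzero coordinate of $\mu_h$ is a probability measure. Thus Definition 3.1 holds, and every $\theta_h\in[0,1]^d$ is admissible.

**Rewards.** Fix $c,g^*,z,j,b$. Define the scores
$$\sigma(s,1)=2-(k+3)\operatorname{ham}(g,g^*),$$
$$\sigma(s,a)=\sigma(s,1)+\langle y,z\rangle-j-(k+1)\big(\operatorname{ham}(a,b)+1-\omega_a\big)\quad(a\ge2).$$
If $g\ne g^*$, every exit has score at most zero. If $g=g^*$, the best score is $2+\omega_b(\langle y,z\rangle-j)_+\in[2,k+3]$.

We can write $\sigma=\sum_i\sigma_i(v_i)$ with $|\sigma_i|\le\bar\ell$, placing the constant terms on the bit that follows $g$. In each of the last $T$ steps, pay $1/2+\sigma_i(\beta)/(2\bar\ell)$ at the state $(i,\beta)$, and pay $1/2$ at hubs. Exiting then adds $u\sigma$ to the expected final payoff, where $u=T/(2D\bar\ell)$.

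Given two environments $x$ and $x'$, put
$$f_t=2+R_{z,j}(x[t,c,g^*,\cdot,b]).$$
Define $f_t'$ likewise, and let $\bar f_t=(f_t+f_t')/2$. Set $\bar V_{T+1}=0$ and, going backwards,
$$\rho_t=(\bar f_t-\bar V_{t+1})/\Gamma,\qquad\bar V_t=\bar V_{t+1}+\rho_t .$$
By induction, $0\le\rho_t\le1/T$ and $0\le\bar V_t\le1$. Pay $u\rho_t\le1$ at the idle state of $c$ in stage $t$, and pay $1$ for each waiting step at $c$.

Never exiting from hub $c$ earns at least $3T/2$. Any other hub earns at most $T/2+u(k+3)\le T$.

**Environments that share a planner.** Measure values at hub $c$ in units of $u$ above $3T/2$. Fix the drawing probabilities $p_t$, and consider the rule that takes the best exit exactly when $g=g^*$. Its continuation values lie in $[0,1]$, since they are nonnegative and each stage adds at most $1/T$. By backward induction, this rule is optimal given $(p_t)$ in either environment.

In environment $x$, its values satisfy
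$$V_t-\bar V_t=\Big(1-\frac{p_t}\Gamma\Big)(V_{t+1}-\bar V_{t+1})+\frac{p_t}\Gamma(f_t-\bar f_t).$$
Consequently,
$$V_1=\bar V_1+\frac1\Gamma\sum_t\zeta_tp_t(f_t-\bar f_t),\qquad\zeta_t=\prod_{t'<t}\Big(1-\frac{p_{t'}}\Gamma\Big)\in[1/2,1].$$
In environment $x'$ the sum changes sign. The two values of any single policy therefore add to at most $2\bar V_1$, and visiting other hubs cannot increase this bound.

Choosing $p_t=\mathbb 1\{f_t>\bar f_t\}$ in $x$, and the analogous rule in $x'$, gives a total of at least $2\bar V_1+\sum_t|f_t-f_t'|/(4\Gamma)$. If the environments share an $\epsilon$-valid planner, then $\Delta=x-x'$ satisfies
$$\sum_t\big|R_{z,j}(\Delta[t,c,g^*,\cdot,b])\big|\le8\epsilon\Gamma/u\le32(k+3)D\bar\ell\epsilon$$
for all $c,g^*,z,j,b$. By Lemma A.2,
$$\|U\Delta\|_1/N\le128\,k(k+3)D\bar\ell\sqrt n\,\epsilon/T.$$
Choose the largest $k$ for which the right side is at most $1/50$. Then $n=\widetilde\Omega(H^2/\epsilon^2)$ and $N=\widetilde\Omega(AdH^4/\epsilon^2)$. Lemma A.1 completes the proof. $\blacksquare$

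### C.3 Proof of Theorem 3

Modify the construction of Section C.1 in two ways. Replace the tree by one transition to a uniformly random hub, and always draw $g=1$. The index array now has $N=Tm^2n(A-1)$ entries.

Use rewards $(q,\rho)$ that apply the same query, with $G=\{1\}$, and the same idle payment in every stage. There is no waiting payment. The value of a draw is
$$F^x_{t,c}(q)=\tfrac14+R_{z,j}(x[t,c,\cdot,b,i])/(4\bar\ell).$$

**Storing the fine-tuning data.** A *tape* lists a uniformly random hub and one independent offer from that hub for each stage. It takes at most $AdH$ bits. A fresh tape simulates one episode under any behavior, so tapes can be generated before the reward is known.

Restrict $\rho$ to multiples of $\epsilon/T$, which leaves $e^{O(L)}$ rewards. Run $M=O(L)$ independent copies of the learner, treating their coins as public. For each copy, store its summary and $K$ tapes. This string has $M(B+AdHK)$ bits, and together with the coins it determines every copy's output on every reward.

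Say that the string *serves* $x$ if, for each reward on the grid, a strict majority of these outputs are $\epsilon$-optimal in $x$. By Hoeffding's inequality and a union bound, the string serves the true environment with probability at least $1/2$.

If one string serves both $x$ and $x'$, the two majorities intersect. Rounding $\rho$ to the grid changes every value by at most $\epsilon$. Hence, for every $q$ and every $\rho\in[0,1/2]$, some policy is $3\epsilon$-optimal in both environments.

**Typical environments.** Let $\bar F(q)$ be the average of $F^x_{t,c}(q)$ over all $x$, which does not depend on $(t,c)$. By Hoeffding's inequality and a union bound, at least half of all $x$ satisfy
$$|F^x_{t,c}(q)-\bar F(q)|\le w:=C\sqrt{L/n}\quad\text{for all }t,c,q.$$
Call these *typical*.

Let one string serve two typical environments $x,x'$. Fix $q$, and abbreviate their draw values at $(t,c)$ by $F,F'$. If $\rho$ lies between $F$ and $F'$, then $(t,c)$ contributes at least $\min\{|F-\rho|,|F'-\rho|\}/m$ to the sum of any policy's two suboptimalities. All contributions are nonnegative, and for the common policy they total at most $6\epsilon$.

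The integral of this minimum over $\rho$ between $F$ and $F'$ is $(F-F')^2/4$. Integrating over $[\bar F-w,\bar F+w]\cap[0,1/2]$ gives
$$\sum_{t,c}\big(F^x_{t,c}(q)-F^{x'}_{t,c}(q)\big)^2\le48m\epsilon w .$$
Lemma A.2 and the triangle inequality in $\ell_2$ now yield
$$\frac{\|U(x-x')\|_2^2}N\le\frac{48(16k\bar\ell)^2n\epsilon w}T=O\Big(\frac{k^2\bar\ell^2\sqrt{nL}\,\epsilon}T\Big).$$
Choose the largest $k$ for which the middle expression is at most $1/2500$. Then $n=\widetilde\Omega(H^2/\epsilon^2)$.

By Cauchy–Schwarz and Lemma A.1, each string serves at most $2^{3N/4}$ typical environments. For some value of the public coins, at least $2^{N-2}$ typical environments are served by some string. Therefore $M(B+AdHK)\ge N/4-2$, which is the claimed bound.

**Attainment.** For any fixed reward, the only unknown quantities needed to act optimally are the mean best payments from a draw at each $(t,c)$. With high probability, $\widetilde O(dH^2/\epsilon^2)$ tapes contain at least $CLT^2/\epsilon^2$ visits to every hub. Hoeffding's inequality then gives all these means to within $\epsilon/T$, and acting on the estimates loses at most $\epsilon$. Each tape can either be stored beforehand or be collected in one later episode by always drawing. $\blacksquare$

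## D Privacy and Subspace Sketches

**Proof of Corollary 2.** We use the packing argument of Hardt and Talwar (2010) on the family of Theorem 2(a). Let $E_x$ be the set of planners that are $\epsilon$-valid for $x$, and fix any $x_0$. Replacing all $K$ users gives
$$1/2\le\mathbb P_x(E_x)\le e^{\alpha K}\,\mathbb P_{x_0}(E_x).$$
Each planner belongs to at most $2^{3N/4}$ of the sets $E_x$. Summing over $x$ gives $2^{N-1}\le e^{\alpha K}2^{3N/4}$. $\blacksquare$

**Proof of Theorem 4.** Let $m=\lfloor d/4\rfloor$. Let $k$ be the largest integer with $24k(k+1)2^{k/2}\epsilon\le1/50$, and put $n=2^k$. Then $n=\Omega(\epsilon^{-2}\log^{-4}(1/\epsilon))$.

For a binary array $x[g,y,i]$ with $g,i\in[m]$ and $N=m^2n$ entries, let $X$ have the $mn$ rows
$$(e_g,\ y,\ x[g,y,\cdot]),$$
padded with zeros to length $d$. For each $(G,z,j,i)$ there is a vector $w$, independent of $x$, whose inner product with this row is
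$$\ell=\langle y,z\rangle-j-(k+1)\big(\mathbb 1\{g\notin G\}+1-x[g,y,i]\big).$$
Note that $|\ell|\le3(k+1)$.

Suppose that the matrices of $x$ and $x'$ have equal column sums and that one stored string answers all queries correctly for both. Their values of $\sum\ell$ agree, and their values of $\sum|\ell|$ differ by at most $6(k+1)mn\epsilon$. Since $\ell_+=(|\ell|+\ell)/2$, the array $\Delta=x-x'$ satisfies
$$\Big|\sum_{g\in G}R_{z,j}(\Delta[g,\cdot,i])\Big|\le3(k+1)m\epsilon .$$
Applying Lemma A.2 and splitting the groups by sign gives $\|U\Delta\|_1/N\le24k(k+1)\sqrt n\,\epsilon\le1/50$.

There are at most $(mn+1)^m$ possible vectors of column sums. By Lemma A.1, one string is correct for at most $(mn+1)^m2^{3N/4}$ arrays. Success with probability $1/2$ therefore requires at least
$$N/4-m\log_2(mn+1)-1=\Omega(d^2n)$$
bits. $\blacksquare$
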